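# A Short Proof of Design-Consistency and Asymptotic Normality for Sample Empirical Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhao, Haziza and Wu (2022) showed that the maximum sample empirical likelihood estimator is design-consistent and asymptotically normal, allowing over-identified systems and non-differentiable estimating functions. This paper gives a short, self-contained proof of these conclusions. It assumes standard identification conditions, a lower bound on the inclusion probabilities, a variance bound and a central limit theorem for Horvitz–Thompson estimators, and envelope and mean Lipschitz conditions on the estimating functions. The likelihood is bounded on both sides by explicit sums, so the Lagrange multiplier is never solved for, and second moments replace empirical process theory. The likelihood ratio limits follow, and so does the oracle property under additional conditions on the penalty and the estimating functions.

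*Key words and phrases:* Complex surveys, Horvitz–Thompson estimator, Non-differentiable estimating functions, Oracle property, Weak duality.

## 1. Introduction

Many finite population parameters solve census estimating equations. Empirical likelihood (Owen, 1988; Qin and Lawless, 1994) is well suited to such parameters. Chen and Kim (2014), Berger and De La Riva Torres (2016) and Oguz-Alper and Berger (2016) adapted it to unequal probability sampling by placing the design weights in the constraints. Zhao, Haziza and Wu (2022), hereafter ZHW, treated general designs, over-identified systems and non-differentiable functions together. Their Theorem 1, on design-consistency and asymptotic normality, underlies their results on testing and variable selection.

The standard proofs of such theorems work through the Lagrange multiplier. Qin and Lawless (1994) expand the first-order conditions jointly in the parameter and the multiplier, as in the smooth survey setting of Zhao, Rao and Wu (2020). Newey and Smith (2004) first establish the existence and rate of the multiplier and the consistency of the estimator. Parente and Smith (2011) add stochastic equicontinuity and a saddle-point approximation to cover non-smooth functions. ZHW describe their proof as an extension of this last approach, and of empirical process theory, to survey data.

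The proof given here makes three simplifications.

(i) Regressing the constant 1 on the weighted estimating functions produces both a trial multiplier and a set of feasible weights. These give matching lower and upper bounds for the criterion. No convex hull argument, multiplier expansion or saddle-point analysis is needed.

(ii) A single covering argument, using only design variances, serves as both the uniform law of large numbers and the equicontinuity estimate.

(iii) A single proposition shows that the criterion is bounded in probability exactly at root-$n$ consistent points, and is asymptotically quadratic there. Completing the square then gives the theorem.

The ingredients have precedents. The feasible weights are those of Euclidean likelihood (Owen, 1991) and linear calibration (Deville and Särndal, 1992). Duchi, Glynn and Namkoong (2021) and Namkoong (2026) also work directly with weights. Peng and Schick (2013) obtain a deterministic quadratic approximation by analysing the multiplier. A trial multiplier is used for consistency by Newey and Smith (2004). The covering argument adapts Lemma 3 of Huber (1967), and the final comparison of quadratics follows Pakes and Pollard (1989). The contribution is to combine these ideas into a short design-based proof.

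One limitation should be stated at the outset. ZHW list their Conditions C1–C8 only in a supplement that I could not consult. I prove the full conclusion of their Theorem 1 under Conditions A1–A4 below, which allow over-identification, discontinuous estimating functions and any sampling fraction. I have not verified that C1–C6 imply A1–A4.

Section 2 states the results on estimation and testing. Section 3 treats variable selection, and Section 4 comments on the hypotheses. All proofs are in the Supplementary Material at the end of the paper, where Section S1 contains the entire proof of the main theorem.

## 2. Sample Empirical Likelihood under General Designs

A sample $\mathcal S$ is drawn from a population of $N$ units with inclusion probabilities $\pi_i$. Write $n$ for the *expected* sample size, which is $n_B$ in ZHW. Under sampling with replacement, $\pi_i$ is the expected number of selections of unit $i$, and sums over $\mathcal S$ count repetitions. All probabilities refer to the design, and all limits are as $N\to\infty$. For population values $f=(f_1,\dots,f_N)$, put
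$$
\mathbb P f=\frac1N\sum_{i=1}^N f_i,\qquad \hat{\mathbb P}f=\frac1N\sum_{i\in\mathcal S}\frac{f_i}{\pi_i}.
$$

The estimating functions $g_i(\theta)\in\mathbb R^r$ are defined on a compact set $\Theta\subset\mathbb R^p$, with $r\ge p$ fixed. Let $U_N(\theta)=\mathbb Pg(\theta)$ and $\hat U_N(\theta)=\hat{\mathbb P}g(\theta)$. The target $\theta_N$ is an exact or approximate zero of $U_N$. The sample empirical likelihood criterion is
$$
\ell(\theta)=\sup_\lambda\sum_{i\in\mathcal S}\log\{1+\lambda^{\mathrm T}\pi_i^{-1}g_i(\theta)\}\in[0,\infty],
$$
where $\lambda$ ranges over the vectors for which every logarithm is defined. The estimator $\hat\theta$ is any point of $\Theta$ with $\ell(\hat\theta)\le\inf_\Theta\ell+o_p(1)$. This includes every exact minimizer.

As in ZHW, let
$$
W=\frac n{N^2}\sum_{i=1}^N\frac{g_i(\theta_N)g_i(\theta_N)^{\mathrm T}}{\pi_i},\qquad \Omega=\mathrm{Var}\{\hat U_N(\theta_N)\}.
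$$
Define the envelope, and the oscillation on a set $B\subset\Theta$, by
$$
G_i=\sup_{\theta\in\Theta}\|g_i(\theta)\|,\qquad \omega_i(B)=\sup_{t,t'\in B}\|g_i(t)-g_i(t')\|.
$$

Matrices may depend on $N$. For bounded $V_N$, "asymptotically $N(0,V_N)$" means convergence in law to $N(0,V)$ along every subsequence on which $V_N\to V$. Other limit laws are read in the same way. The constant $C$ does not depend on $N$.

**A1 (Design).** $n\to\infty$, $\pi_i\ge n/(CN)$, and $\mathrm{Var}(\hat{\mathbb P}f)\le Cn^{-1}\mathbb Pf^2$ for every $f\in\mathbb R^N$.

**A2 (Estimating functions).** $\mathbb PG^2\le C$, and $\mathbb P\{G^2I(G>K_N)\}\to0$ whenever $K_N\to\infty$. Uniformly in $B\subset\Theta$,
$$
\mathbb P\omega(B)\le C\,\mathrm{diam}(B)+o(n^{-1/2}).
$$

**A3 (Identification).** $\Theta$ contains a ball of fixed radius about $\theta_N$, and $U_N(\theta_N)=o(n^{-1/2})$. For each $\epsilon>0$,
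$$
\liminf_N\ \inf_{\|\theta-\theta_N\|\ge\epsilon}\|U_N(\theta)\|>0 .
$$
There are $r\times p$ matrices $\Gamma$ such that, for every $\delta_N\to0$ and uniformly in $\|\theta-\theta_N\|\le\delta_N$,
$$
U_N(\theta)-U_N(\theta_N)=\Gamma(\theta-\theta_N)+o(n^{-1/2}+\|\theta-\theta_N\|).
$$
The eigenvalues of $\Gamma^{\mathrm T}\Gamma$ and $W$ lie in $[1/C,C]$.

**A4 (Central limit theorem).** $\xi=\sqrt n\,\hat U_N(\theta_N)$ is asymptotically $N(0,n\Omega)$.

Conditions A1 and A2 make $n\Omega$ bounded, so $\xi=O_p(1)$. The envelope requirements hold if $\mathbb PG^{2+\sigma}$ is bounded for some $\sigma>0$. For quantile regression and any $\theta\in B$,
$$
\omega_i(B)\le\|X_i\|\,I\{|Y_i-X_i^{\mathrm T}\theta|\le\|X_i\|\,\mathrm{diam}(B)\},
$$
so the oscillation bound only asks that residuals do not cluster. In ZHW, $\Gamma$ is the derivative at $\theta_N$ of the limit of $U_N$.

### 2.1. The maximum sample empirical likelihood estimator

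Put $\Sigma=(\Gamma^{\mathrm T}W^{-1}\Gamma)^{-1}$. The main result gives the conclusions of Theorem 1 of ZHW.

**Theorem 1.** *Under A1–A4:*

*(i) $\hat\theta-\theta_N\to0$ in probability.*

*(ii) $\sqrt n(\hat\theta-\theta_N)=-\Sigma\Gamma^{\mathrm T}W^{-1}\xi+o_p(1)$. This vector is asymptotically $N(0,nV_1)$, where*
$$
V_1=\Sigma\Gamma^{\mathrm T}W^{-1}\Omega W^{-1}\Gamma\Sigma .
$$

If $r=p$, then $V_1=\Gamma^{-1}\Omega(\Gamma^{\mathrm T})^{-1}$. If $n\Omega-W\to0$, then $nV_1-\Sigma\to0$. The latter case includes single-stage PPS sampling with replacement, where $n\Omega=W-U_N(\theta_N)U_N(\theta_N)^{\mathrm T}$.

### 2.2. Likelihood ratio statistics

Let $\Phi$ be continuously differentiable near $\Theta$, with values in $\mathbb R^k$ and derivative of rank $k$ throughout $\Theta$. Write $\Psi$ for its derivative at $\theta_N$, and put
$$
\Sigma^*=\Sigma-\Sigma\Psi^{\mathrm T}(\Psi\Sigma\Psi^{\mathrm T})^{-1}\Psi\Sigma .
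$$
Let $\hat\theta^*$ minimize $\ell$, to within $o_p(1)$, on $\{\theta\in\Theta:\Phi(\theta)=0\}$. For $Z\sim N(0,I_r)$ and a $p\times p$ matrix $M$, define
$$
\chi(M)=nZ^{\mathrm T}\Omega^{1/2}W^{-1}\Gamma M\Gamma^{\mathrm T}W^{-1}\Omega^{1/2}Z .
$$
The next result gives the conclusions of Theorems 2 and 3 of ZHW.

**Theorem 2.** *Under A1–A4:*

*(i) $2\{\ell(\theta_N)-\ell(\hat\theta)\}$ is asymptotically distributed as $\chi(\Sigma)$.*

*(ii) If $\Phi(\theta_N)=0$, then $\sqrt n(\hat\theta^*-\theta_N)$ is asymptotically $N(0,\,n\Sigma^*\Gamma^{\mathrm T}W^{-1}\Omega W^{-1}\Gamma\Sigma^*)$, and $2\{\ell(\hat\theta^*)-\ell(\hat\theta)\}$ is asymptotically distributed as $\chi(\Sigma-\Sigma^*)$.*

When $n\Omega-W\to0$, the matrices of these quadratic forms in $Z$ are asymptotically projections. The limits are then $\chi^2_p$ and $\chi^2_k$.

## 3. Penalized Estimation and the Oracle Property

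Suppose that $\theta_N=(\theta_{N1}^{\mathrm T},0^{\mathrm T})^{\mathrm T}$, with $d$ nonzero components. Partition $\theta=(\theta_1^{\mathrm T},\theta_2^{\mathrm T})^{\mathrm T}$ and $\Sigma$ accordingly, and write $\theta_{[j]}$ for the $j$th coordinate of $\theta$.

The SCAD penalty $p_\tau(t)$ of Fan and Li (2001) is nondecreasing. It equals $\tau t$ on $[0,\tau]$ and $(a+1)\tau^2/2$ on $[a\tau,\infty)$, where $a>2$ is fixed. Let
$$
\ell_\tau(\theta)=\ell(\theta)+|\mathcal S|\sum_{j=1}^p p_\tau(|\theta_{[j]}|),\qquad
\Theta_\tau=\{\theta\in\Theta:|\theta_{[j]}|\ge a\tau\text{ for all }j\le d\}.
$$

**A5.** $\tau\to0$, $\sqrt n\,\tau\to\infty$, $\min_{j\le d}|\theta_{N[j]}|\ge(a+1)\tau$, and $|\mathcal S|/n\to1$ in probability.

**Theorem 3.** *Assume A1–A5, and let $\hat\theta_P$ be a minimizer of $\ell_\tau$ on the neighbourhood $\Theta_\tau$ of $\theta_N$.*

*(i) $\sqrt n\,\hat\theta_{P2}=o_p(1)$, and $\sqrt n(\hat\theta_{P1}-\theta_{N1})$ is asymptotically $N(0,nLV_1L^{\mathrm T})$, where $L=(I_d,\,-\Sigma_{12}\Sigma_{22}^{-1})$.*

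*(ii) Suppose also that, uniformly over a fixed ball about $\theta_N$,*
$$
\hat{\mathbb P}\|g(\theta_1,\theta_2)-g(\theta_1,0)\|\le O_p(1)\,\|\theta_2\|. \tag{3.1}
$$
*Then $\mathrm P(\hat\theta_{P2}=0)\to1$.*

*(iii) Suppose that the components of $\theta_{N1}$ are bounded away from zero and $\tau^2\max_{i\in\mathcal S}G_i=o_p(1)$. Then, with probability tending to one, every minimizer of $\ell_\tau$ on $\Theta$ lies in $\Theta_\tau$.*

The matrix $LV_1L^{\mathrm T}$ is $V_{1\mathcal A}$ in Theorem 4 of ZHW. Theorem 3 is narrower than that statement: exact zeros require (3.1), which is a smoothness condition, and global minimizers require the hypotheses of (iii). Section S3 gives an example with the median in which A1–A5 hold but exact selection fails.

## 4. Additional Remarks

Theorems 1 and 2 use A1 and A2 only through the boundedness of $n\Omega$ and the conclusions of Lemma 2 below. They therefore hold, with the same proofs, under A3, A4 and any other conditions that supply those facts. One may, for instance, assume Lemma 2(c) as a stochastic equicontinuity condition.

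Here that property is proved from the variance bound alone. Han and Wellner (2021) study much larger function classes, but work under a superpopulation model with inclusion probabilities bounded away from zero. Neither assumption is made in this paper.

## Supplementary Material

### S1. Proof of Theorem 1

The first lemma is deterministic. For finitely many vectors $z_i\in\mathbb R^r$, put
$$
s=\sum z_i,\qquad H=\sum z_iz_i^{\mathrm T},\qquad \ell=\sup_\lambda\sum\log(1+\lambda^{\mathrm T}z_i).
$$

**Lemma 1.**

*(a) If $t\ge0$ and $t\max\|z_i\|\le1/2$, then $\ell\ge t\|s\|-t^2\,\mathrm{tr}\,H$.*

*(b) Suppose that $H$ is invertible. Put $q=s^{\mathrm T}H^{-1}s$ and $u_i=s^{\mathrm T}H^{-1}z_i$. If $\mu=\max|u_i|\le1/2$, then $|\ell-q/2|\le\mu q$.*

*Proof.* We use the inequality
$$
|\log(1+x)-x+x^2/2|\le|x|^3\qquad(|x|\le1/2). \tag{S.1}
$$

(a) By (S.1), $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Take $\lambda=ts/\|s\|$, or $\lambda=0$ if $s=0$.

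(b) The $u_i$ are the fitted values from the regression of 1 on $z_i$, and
$$
\sum u_i=\sum u_i^2=q,\qquad\sum(1-u_i)z_i=0 .
$$
For every admissible $\lambda$, the inequality $\log y\le y-1$ gives
$$
\sum\log\{(1-u_i)(1+\lambda^{\mathrm T}z_i)\}\le\sum\{(1-u_i)(1+\lambda^{\mathrm T}z_i)-1\}=-q .
$$
This bounds $\ell$ from above, and the choice $\lambda=H^{-1}s$ bounds it from below:
$$
\sum\log(1+u_i)\le\ell\le-q-\sum\log(1-u_i).
$$
By (S.1), both ends are within $\sum|u_i|^3\le\mu q$ of $q/2$. ∎

Now let $w_i=n/(N\pi_i)\le C$ and $z_i(\theta)=n^{-1/2}w_ig_i(\theta)$ for $i\in\mathcal S$. Rescaling $\lambda$ shows that the $\ell$ of Lemma 1 is $\ell(\theta)$. Moreover,
$$
s(\theta)=\sqrt n\,\hat U_N(\theta),\qquad H(\theta)=\hat{\mathbb P}\{wg(\theta)g(\theta)^{\mathrm T}\},\qquad \mathrm E\,H(\theta_N)=W .
$$
Below, $\tilde\theta$ denotes an arbitrary sample-dependent point of $\Theta$.

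**Lemma 2.** *Under A1 and A2:*

*(a) $\sup_\theta\max_{i\in\mathcal S}\|z_i(\theta)\|=o_p(1)$ and $\sup_\theta\mathrm{tr}\,H(\theta)=O_p(1)$.*

*(b) If $\tilde\theta-\theta_N=o_p(1)$, then $H(\tilde\theta)=W+o_p(1)$.*

*(c) With $D(\theta)=(\hat{\mathbb P}-\mathbb P)\{g(\theta)-g(\theta_N)\}$,*
$$
\sup_{\theta\in\Theta}\frac{\|D(\theta)\|}{n^{-1/2}+\|\theta-\theta_N\|}=o_p(1).
$$

*Proof.* Unbiasedness and A1 give
$$
\mathrm E\,\hat{\mathbb P}f=\mathbb Pf,\qquad \mathrm E\|(\hat{\mathbb P}-\mathbb P)f\|\le(C\,\mathbb P\|f\|^2/n)^{1/2}. \tag{S.2}
$$
Since $\omega\le2G$, we have $\mathbb P\omega^2\le2K\,\mathbb P\omega+4\mathbb P\{G^2I(G>K)\}$ for every $K>0$. Letting $K\to\infty$ slowly and using A2 gives
$$
\mathbb P\omega(B_N)^2\to0\quad\text{whenever }\mathrm{diam}(B_N)\to0. \tag{S.3}
$$
Put $R_i=G_i^2I(G_i>n^{1/8})$. Then $\mathbb PR\to0$, and so $\hat{\mathbb P}R=o_p(1)$.

(a) For all $\theta$ and $i\in\mathcal S$,
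$$
\|z_i(\theta)\|^2\le C^2n^{-3/4}+C\hat{\mathbb P}R,\qquad \mathrm{tr}\,H(\theta)\le C\hat{\mathbb P}G^2 .
$$

(b) Split $H(\theta_N)-W=(\hat{\mathbb P}-\mathbb P)\{wg(\theta_N)g(\theta_N)^{\mathrm T}\}$ according to whether $G_i\le n^{1/8}$. The first part is $O_p(n^{-1/4})$ by (S.2). The second has norm at most $C(\hat{\mathbb P}+\mathbb P)R=o_p(1)$.

Choose nonrandom sets $B_N\ni\theta_N$ with $\mathrm{diam}(B_N)\to0$ and $\mathrm P(\tilde\theta\in B_N)\to1$. On $B_N$,
$$
\|H(\theta)-H(\theta_N)\|\le2C\,\hat{\mathbb P}\{G\,\omega(B_N)\}.
$$
The mean of this bound tends to zero by the Cauchy–Schwarz inequality and (S.3).

(c) Fix $\epsilon>0$. For $k\ge0$, let $\rho_k=2^kn^{-1/2}$ and $B_k=\{\theta\in\Theta:\|\theta-\theta_N\|\le\rho_k\}$. Partition $B_k$ into at most $m$ cells $A$ of diameter at most $\epsilon\rho_k$, where $m$ depends only on $\epsilon$ and $p$. Pick $t_A\in A$. For $\theta\in A$, we have $\|D(\theta)-D(t_A)\|\le(\hat{\mathbb P}+\mathbb P)\omega(A)$, so
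$$
\|D(\theta)\|\le\big\{\|D(t_A)\|+|(\hat{\mathbb P}-\mathbb P)\omega(A)|\big\}+2\mathbb P\omega(A).
$$
By A2, the last term is at most $\{2C\epsilon+o(1)\}\rho_k$, uniformly in $k$ and $A$.

Let $T_k$ be the sum of the terms in braces over the cells of $B_k$. Both $\|g_i(t_A)-g_i(\theta_N)\|$ and $\omega_i(A)$ are at most $\omega_i(B_k)$. Hence (S.2) gives
$$
\mathrm E\sum_{k\ge0}\frac{T_k}{\rho_k}\le2m\sqrt C\sum_{k\ge0}2^{-k}\{\mathbb P\omega(B_k)^2\}^{1/2}.
$$
The right side tends to zero by dominated convergence, because $\mathbb P\omega(B_k)^2\le4C$ and (S.3) applies for each fixed $k$.

Every $\theta$ lies in some $B_k$ with $\rho_k\le2(n^{-1/2}+\|\theta-\theta_N\|)$. The supremum in (c) is therefore at most $4C\epsilon+o_p(1)$, and $\epsilon$ is arbitrary. ∎

Define
$$
Q(h)=(\xi+\Gamma h)^{\mathrm T}W^{-1}(\xi+\Gamma h).
$$

**Proposition 1.** *Assume A1–A3, and put $\tilde h=\sqrt n(\tilde\theta-\theta_N)$. Then $\ell(\tilde\theta)=O_p(1)$ if and only if $\tilde h=O_p(1)$. In that case, $2\ell(\tilde\theta)=Q(\tilde h)+o_p(1)$.*

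*Proof.* Lemma 2(c) gives
$$
s(\tilde\theta)=\xi+\sqrt n\{U_N(\tilde\theta)-U_N(\theta_N)\}+o_p(1+\|\tilde h\|). \tag{S.4}
$$
When $\tilde\theta-\theta_N=o_p(1)$, A3 turns this into
$$
s(\tilde\theta)=\xi+\Gamma\tilde h+o_p(1+\|\tilde h\|). \tag{S.5}
$$

Suppose that $\ell(\tilde\theta)=O_p(1)$. Lemma 1(a) with $t=1$ and Lemma 2(a) give $s(\tilde\theta)=O_p(1)$. Dividing (S.4) by $\sqrt n$ gives $U_N(\tilde\theta)=o_p(1)$, since $\Theta$ is bounded. Thus $\tilde\theta-\theta_N=o_p(1)$ by A3. Now (S.5) gives
$$
C^{-1/2}\|\tilde h\|\le O_p(1)+o_p(1)\|\tilde h\|,
$$
so $\tilde h=O_p(1)$.

Conversely, suppose that $\tilde h=O_p(1)$. By (S.5) and Lemma 2(b),
$$
s(\tilde\theta)=\xi+\Gamma\tilde h+o_p(1),\qquad H(\tilde\theta)=W+o_p(1).
$$
In Lemma 1(b) we therefore have $q=Q(\tilde h)+o_p(1)=O_p(1)$ and $\mu\le\|H^{-1}s\|\max\|z_i\|=o_p(1)$. Hence $2\ell(\tilde\theta)=Q(\tilde h)+o_p(1)$. ∎

*Proof of Theorem 1.* Put $h_0=-\Sigma\Gamma^{\mathrm T}W^{-1}\xi=O_p(1)$. Completing the square gives
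$$
Q(h)=Q(h_0)+(h-h_0)^{\mathrm T}\Sigma^{-1}(h-h_0). \tag{S.6}
$$
The point $\theta_N+h_0/\sqrt n$ lies in $\Theta$ with probability tending to one. By the definition of $\hat\theta$ and Proposition 1,
$$
2\ell(\hat\theta)\le2\ell(\theta_N+h_0/\sqrt n)+o_p(1)=Q(h_0)+o_p(1)=O_p(1).
$$
Proposition 1 now applies to $\hat\theta$. It shows that $\hat h=\sqrt n(\hat\theta-\theta_N)=O_p(1)$, which proves (i), and that $Q(\hat h)\le Q(h_0)+o_p(1)$. By (S.6), $\hat h=h_0+o_p(1)$. Part (ii) follows from A4. ∎

### S2. Proofs of Theorems 2 and 3

Put $b=\Gamma^{\mathrm T}W^{-1}\xi$. By (S.6), the minimizer of $Q$ on $\ker\Psi$ is the projection of $h_0$ onto $\ker\Psi$ in the inner product defined by $\Sigma^{-1}$. This projection is
$$
h_\Psi=h_0-\Sigma\Psi^{\mathrm T}(\Psi\Sigma\Psi^{\mathrm T})^{-1}\Psi h_0=-\Sigma^*b .
$$
On $\ker\Psi$, (S.6) holds with $h_\Psi$ in place of $h_0$. Projecting $\tilde h$ onto $\ker\Psi$ therefore shows that
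$$
\tilde h=O_p(1),\quad\Psi\tilde h=o_p(1),\quad Q(\tilde h)\le Q(h_\Psi)+o_p(1)\quad\Longrightarrow\quad\tilde h=h_\Psi+o_p(1). \tag{S.7}
$$

*Proof of Theorem 2.* By Proposition 1 and Theorem 1, the statistic in (i) equals $Q(0)-Q(h_0)+o_p(1)=b^{\mathrm T}\Sigma b+o_p(1)$. Condition A4 gives its law.

For (ii), we may pass to a subsequence on which $\theta_N$ converges. Since $\ell(\hat\theta^*)\le\ell(\theta_N)+o_p(1)=O_p(1)$, we have $\hat h^*=\sqrt n(\hat\theta^*-\theta_N)=O_p(1)$. The equalities $\Phi(\hat\theta^*)=\Phi(\theta_N)=0$ then give $\Psi\hat h^*=o_p(1)$.

Next, $\Phi(\theta_N+h_\Psi/\sqrt n)=o_p(n^{-1/2})$. Near the limit of $\theta_N$, the inverse function theorem bounds the distance from $\theta$ to $\{\Phi=0\}$ by a constant times $\|\Phi(\theta)\|$. So, with probability tending to one, $\Theta\cap\{\Phi=0\}$ contains a point $\theta_N+\{h_\Psi+o_p(1)\}/\sqrt n$.

Comparison with this point gives $Q(\hat h^*)\le Q(h_\Psi)+o_p(1)$. By (S.7), $\hat h^*=h_\Psi+o_p(1)$. The statistic therefore equals
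$$
Q(h_\Psi)-Q(h_0)+o_p(1)=b^{\mathrm T}(\Sigma-\Sigma^*)b+o_p(1).
$$
Both limit laws follow from A4. ∎

*Proof of Theorem 3.* On $\Theta_\tau$, the function $\ell_\tau(\theta)$ differs by a constant from $\ell(\theta)+J(\theta_2)$, where $J(\theta_2)=|\mathcal S|\sum_{j>d}p_\tau(|\theta_{[j]}|)$. By A5, a point within $O_p(n^{-1/2})$ of $\theta_N$ lies in $\Theta_\tau$ with probability tending to one.

(i) Comparison with $\theta_N$ shows that $\ell(\hat\theta_P)$ and $J(\hat\theta_{P2})$ are $O_p(1)$. Hence $\hat h_P=\sqrt n(\hat\theta_P-\theta_N)=O_p(1)$. With probability tending to one, it follows that $J(\hat\theta_{P2})=|\mathcal S|\tau\|\hat\theta_{P2}\|_1$. Thus $\hat h_{P2}=O_p\{(\sqrt n\,\tau)^{-1}\}=o_p(1)$.

Take $\Psi=(0,I_{p-d})$. Comparison with $\theta_N+h_\Psi/\sqrt n$, where $J$ vanishes, and (S.7) give $\hat h_P=h_\Psi+o_p(1)$. The first block of $h_\Psi$ is $Lh_0$, which proves (i).

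(ii) The following statements hold with probability tending to one. Let $\theta'=(\hat\theta_{P1}^{\mathrm T},0^{\mathrm T})^{\mathrm T}$, and let $\kappa$ be the least eigenvalue of $H(\theta')$. Put $K=1+4\|s(\theta')\|/\kappa=O_p(1)$. By Lemma 2(a), $K\|z_i(\theta)\|\le1/4$ for all $i$ and $\theta$. On the sphere $\|\lambda\|=K$, (S.1) gives
$$
\sum\log\{1+\lambda^{\mathrm T}z_i(\theta')\}\le K\|s(\theta')\|-\kappa K^2/4<0 .
$$
This sum is concave in $\lambda$ and vanishes at zero, so its supremum is attained inside the sphere. Using the maximizer as a trial multiplier at $\hat\theta_P$, and then (3.1), we obtain
$$
\ell(\theta')-\ell(\hat\theta_P)\le2K\sum\|z_i(\theta')-z_i(\hat\theta_P)\|\le O_p(\sqrt n)\|\hat\theta_{P2}\| .
$$
Minimality of $\hat\theta_P$ makes the left side at least $|\mathcal S|\tau\|\hat\theta_{P2}\|_1$. Since $\sqrt n\,\tau\to\infty$, this forces $\hat\theta_{P2}=0$.

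(iii) For large $N$, the set $\Theta\setminus\Theta_\tau$ stays a fixed distance from $\theta_N$. By A3 and Lemma 2(c), there is $c>0$ such that $\|s(\theta)\|\ge c\sqrt n$ on this set, with probability tending to one.

Apply Lemma 1(a) with $t=K\sqrt n\,\tau^2$, where $K$ is now a constant. This is allowed because $t\max\|z_i\|\le KC\tau^2\max_{i\in\mathcal S}G_i=o_p(1)$. Uniformly on $\Theta\setminus\Theta_\tau$,
$$
\ell_\tau(\theta)\ge n\tau^2\{Kc-o_p(1)\},\qquad\text{whereas}\qquad\ell_\tau(\theta_N)=n\tau^2\{d(a+1)/2+o_p(1)\}.
$$
Choose $K$ with $Kc>d(a+1)/2$. ∎

### S3. Failure of exact selection without (3.1)

Let $N$ be a multiple of 4, and draw a simple random sample of size $n=N/2$ without replacement. Let the population values $Y_i$ be $\pm e^{-N}$ and $\pm j/N$ for $2\le j\le N/2$. Take
$$
g_i(\theta)=I(Y_i<\theta)-1/2,\qquad\Theta=[-1/4,1/4],\qquad\theta_N=0 .
$$
Then $U_N(\theta)=\theta+O(N^{-1})$, $\mathbb P\omega(B)\le\mathrm{diam}(B)+O(N^{-1})$ and $W=1/4$. Together with the hypergeometric central limit theorem, this verifies A1–A4. Condition A5 holds, with $d=0$, whenever $\tau\to0$ and $\sqrt n\,\tau\to\infty$.

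If $m$ sampled values lie below $\theta$ and $0<m<n$, then
$$
\ell(\theta)=\varphi(m)=m\log(2m/n)+(n-m)\log\{2(n-m)/n\}.
$$
Here $\varphi'(n/2)=0$ and $\varphi''\ge4/n$. With probability tending to $1/4$, the unit at $-e^{-N}$ is sampled and the count at $\theta=0$ satisfies $n/2<m<n$.

On this event, moving from $0$ to $-e^{-N}$ lowers $\ell$ by $\varphi(m)-\varphi(m-1)\ge2/n$. It raises the penalty by only $n\tau e^{-N}$. Thus zero fails to minimize $\ell_\tau$ with probability at least $1/4-o(1)$. I do not know whether Conditions C1–C8 of ZHW exclude this population.

## References

Berger, Y. G. and De La Riva Torres, O. (2016). Empirical likelihood confidence intervals for complex sampling designs. *Journal of the Royal Statistical Society: Series B* **78**, 319–341.

Chen, S. and Kim, J. K. (2014). Population empirical likelihood for nonparametric inference in survey sampling. *Statistica Sinica* **24**, 335–355.

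Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *Journal of the American Statistical Association* **87**, 376–382.

Duchi, J. C., Glynn, P. W. and Namkoong, H. (2021). Statistics of robust optimization: a generalized empirical likelihood approach. *Mathematics of Operations Research* **46**, 946–969.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association* **96**, 1348–1360.

Han, Q. and Wellner, J. A. (2021). Complex sampling designs: uniform limit theorems and applications. *The Annals of Statistics* **49**, 459–485. Corrections: arXiv:2612.17738.

Huber, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. *Proceedings of the Fifth Berkeley Symposium* **1**, 221–233.

Namkoong, H. (2026). Empirical likelihood for directionally differentiable functionals. arXiv:2603.27743.

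Newey, W. K. and Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica* **72**, 219–255.

Oguz-Alper, M. and Berger, Y. G. (2016). Modelling complex survey data with population level information: an empirical likelihood approach. *Biometrika* **103**, 447–459.

Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. *Biometrika* **75**, 237–249.

Owen, A. B. (1991). Empirical likelihood for linear models. *The Annals of Statistics* **19**, 1725–1747.

Pakes, A. and Pollard, D. (1989). Simulation and the asymptotics of optimization estimators. *Econometrica* **57**, 1027–1057.

Parente, P. M. and Smith, R. J. (2011). GEL methods for nonsmooth moment indicators. *Econometric Theory* **27**, 74–113.

Peng, H. and Schick, A. (2013). Empirical likelihood approach to goodness of fit testing. *Bernoulli* **19**, 954–981.

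Qin, J. and Lawless, J. (1994). Empirical likelihood and general estimating equations. *The Annals of Statistics* **22**, 300–325.

Zhao, P., Haziza, D. and Wu, C. (2022). Sample empirical likelihood and the design-based oracle variable selection theory. *Statistica Sinica* **32**, 435–457.

Zhao, P., Rao, J. N. K. and Wu, C. (2020). Empirical likelihood inference with public-use survey data. arXiv:2005.12172.
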